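\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bT}{\bar{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Sharp Integrability Thresholds for Closed-Loop Optimality in Stochastic Linear-Quadratic Problems with Poisson Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
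\maketitle

\noindent{\bf Abstract:}\quad A closed-loop optimal strategy of a stochastic linear-quadratic problem is optimal among square-integrable controls. We study how far this class can be enlarged, for homogeneous problems with bounded deterministic coefficients and Poisson jumps of finite intensity. Let $p^*$ be the infimum of the $p\le2$ for which the strategy stays optimal among controls with $\E(\int_0^T|u|^2ds)^{p/2}<\infty$. For nonnegative costs, the largest possible $p^*$ is $1$ without jumps and $2$ with jumps. If in addition the terminal weight is positive definite, the bound with jumps is $3/2$, and $4/3$ for finitely many marks. All four values are attained. We then treat indefinite time-invariant problems with a strongly regular Riccati solution. Without jumps, $p^*<2$. If the jump term is needed for nonnegativity in the Riccati equation at the terminal time, then controls that miss square integrability by an arbitrarily small margin drive the cost below any given level almost surely. For a positive definite terminal weight and a control weight with a negative eigenvalue, and under a comparison or a nondegeneracy condition, we compute $p^*$ exactly in terms of parabolic cylinder functions. The same number gives the exact polynomial order of the price of a chance constraint on the cost.

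\vspace{2mm}

\noindent{\bf Keywords:}\quad stochastic linear-quadratic optimal control, Poisson random measure, closed-loop solvability, admissible controls, Lavrentiev gap, chance constraint

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 49N10, 60G44, 60H10, 93E20

\section{Introduction}

{\it Stochastic linear-quadratic} (SLQ) control is one of the few parts of stochastic control in which optimal strategies can be written down. The theory goes back to Wonham \cite{Wonham1968} and Bismut \cite{Bismut1976}. Chen et al. \cite{CLZ1998} found that the control weight may be indefinite when the control enters the noise. Sun and Yong \cite{SY2014} and Sun et al. \cite{SLY2016} separated open-loop from closed-loop solvability and characterized the latter by a Riccati equation.

There is a parallel theory of {\it SLQ problems with Poisson jumps} (SLQP problems). Li et al. \cite{LWY2018} treated indefinite weights, Zhang et al. \cite{ZDM2020} treated random coefficients, and Ding et al. \cite{DWXZ2026} recently allowed both under uniform convexity. For deterministic coefficients, Li and Shi \cite{LiShi2022} characterized closed-loop solvability by a {\it Riccati integral-differential equation} (RIDE), whose solution $P(\cdot)$ has to satisfy
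\begin{equation}\label{intro}
R+D^\top PD+\int_\bE G(e)^\top PG(e)\pi(de)\ge0 .
\end{equation}
Here $R$ is the control weight, and $D$ and $G$ multiply the control in the Brownian and Poisson integrals. The two noises play the same role in (\ref{intro}), and either can compensate for a negative $R$.

Our question is how far the optimality established in \cite[Theorems 2.1 and 3.2]{LiShi2022} extends. There the competitors satisfy $\E\|u\|^2<\infty$, where $\|u\|^2=\int_0^T|u|^2ds$. The state and the random cost, however, are defined as soon as $\|u\|<\infty$ almost surely. Some moment condition is needed to exclude doubling strategies (Dudley \cite{Dudley1977}, Harrison and Kreps \cite{HK1979}). We look for the threshold $p^*$ above which the condition $\E\|u\|^p<\infty$ is enough.

The closest earlier work is of two kinds. In quadratic hedging, admissibility is handled by duality with martingale densities (Delbaen and Schachermayer \cite{DS1996}), and \v{C}ern\'y and Kallsen \cite[Example 3.26]{CK2007} showed that a doubling strategy can produce a false solution of the optimality equations. In martingale theory, Shepp \cite{Shepp1967} and Novikov \cite{Novikov1971} studied the moments of Brownian passage times through square-root boundaries, and Davis \cite{Davis1976} found the best constants in the $L^p$ inequalities between $\int u\,dW$ and $\|u\|$. For the single model $dX=u\,dW$ with cost $X(T)^2-\kappa\|u\|^2$, the exponent in Theorem \ref{main} is the one that arises in \cite{Novikov1971,Davis1976}. In SLQ theory, Li and Yong \cite{LiYong2026} use classes with $p>2$ to make recursive costs well defined. We know of no earlier determination of $p^*$ for a general class of SLQ problems, with or without jumps.

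We obtain three groups of results, all for homogeneous problems with bounded deterministic coefficients and finite jump intensity.

(1) For closed-loop solvable problems with nonnegative cost and terminal weight $H$, we find the largest possible value of $p^*$ in four classes (Theorems \ref{upper} and \ref{examples}).
\begin{center}
\begin{tabular}{c|cccc}
class & no jumps & $H>0$, finitely many marks & $H>0$ & $H\ge0$\\ \hline
largest $p^*$ & $1$ & $4/3$ & $3/2$ & $2$
\end{tabular}
\end{center}
Thus the exponent $2$ in \cite{LiShi2022} cannot be lowered, even for a scalar state, one Poisson process and a nonnegative cost.

(2) For time-invariant problems with strict inequality in (\ref{intro}), the two noise terms are not interchangeable (Theorem \ref{dichotomy}). If $R+D^\top PD>0$, as is automatic without jumps, then $p^*<2$. If $R+D^\top HD$ has a negative eigenvalue, then no condition $\E\Phi(\|u\|^2)<\infty$ with $\Phi$ concave and $\Phi(r)=o(r)$ keeps the value finite.

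(3) Suppose in the same setting that $H>0$ and that $R$ has a negative eigenvalue. Suppose also that either $P\ge H$, or no control removes all upward fluctuations of $\ip{HX}{X}$. Then we compute $p^*$ from $R$, $D$ and $H$ alone (Theorem \ref{main}). This has a consequence inside the usual square-integrable class. The least excess of expected cost at which the random cost stays below a fixed level under the optimal value, with probability $1-\varepsilon$, is $\varepsilon^{1-2/p^*+o(1)}$ when $p^*<2$.

The difference between the two noises comes from large controls of short duration. The Brownian term reacts to such a control on every path, whereas the Poisson term reacts substantially only on an event of small probability. Our constructions repeat such controls on shrinking time intervals. For the opposite bounds in (2) and (3) we use Burkholder's method of special functions (see Os\c{e}kowski \cite{Osekowski2012}). The main difficulty is to absorb the jumps and the lower-order terms near the set where the special function vanishes.

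Section 2 sets up the problem and collects some tools. Section 3 contains the results and their proofs, and Section 4 lists what remains open.

\section{Problem formulation and preliminaries}

We follow the notation of \cite{LiShi2022}. The symmetric $n\times n$ matrices form the space $\mathbb{S}^n$, and $M^\dagger$ and $|M|$ are the pseudo-inverse and the Frobenius norm of $M$. The letters $K$ and $\delta$ denote large and small positive constants, which may change from line to line. We write $a\asymp b$ if $\delta b\le a\le Kb$.

The augmented filtration $\mathbb{F}$ is generated by a one-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ with mark space $\bE$ and compensator $\pi(de)ds$. The compensated measure is $\tilde N$. For $x\in\RR^n$ and an $\RR^m$-valued control $u$, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+Bu)ds+(CX+Du)dW+\int_\bE\big[F(e)X_-+G(e)u\big]\tilde N(deds),\quad s\in[0,T],\\
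X(0)&=x,
\end{aligned}\right.
\end{equation}
and the {\it random cost} is
\begin{equation*}
\cC(x;u)=\ip{HX(T)}{X(T)}+\int_0^T\ell(X,u)ds,\qquad
\ell(x,u)=\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}.
\end{equation*}
The time variable is suppressed in the coefficients. The following assumption is in force throughout.

\textbf{(H1)} $\pi(\bE)<\infty$. The coefficients $A,B,C,D,F,G,Q,S,R$ are deterministic, measurable and bounded. The matrices $Q,R$ are symmetric, and $H\in\mathbb{S}^n$.

Let $\cU^0$ be the set of predictable $u$ with $\|u\|<\infty$ a.s., and put
\[
\cU^p=\{u\in\cU^0:\E\|u\|^p<\infty\},\qquad 0<p\le2 .
\]
The admissible class of \cite{LiShi2022} is $\cU^2$. Stopping at the times
\begin{equation}\label{tauk}
T_k=\inf\Big\{s:\int_0^s|u|^2dr\ge k\Big\}\wedge T
\end{equation}
shows that (\ref{state}) has a unique solution for every $u\in\cU^0$. We set $J(x;u)=\E\,\cC(x;u)\in[-\infty,\infty)$ if $\E\,\cC(x;u)^+<\infty$, and $J(x;u)=+\infty$ otherwise.

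\textbf{Problem (SLQP)$_p$.} Minimize $J(x;\cdot)$ over $\cU^p$. The infimum is denoted by $V_p(x)$.

Problem (SLQP)$_2$ is the homogeneous problem of \cite{LiShi2022}, and we write $V=V_2$. It is {\it closed-loop solvable} if one feedback $u=\Theta X_-+v$, with $\Theta\in L^2(0,T;\RR^{m\times n})$ and $v\in\cU^2$, is optimal for all $x$. Given $P(\cdot)$, let
\[
\cR=R+D^\top PD+\int_\bE G^\top PG\,\pi(de),\qquad
\cL=B^\top P+D^\top PC+\int_\bE G^\top PF\,\pi(de)+S .
\]

\begin{mythm}[{Li and Shi \cite[Theorem 3.2]{LiShi2022}, homogeneous case}]\label{LS}
Problem (SLQP)$_2$ is closed-loop solvable if and only if the RIDE
\begin{equation}\label{RIDE}
\dot P+PA+A^\top P+C^\top PC+\int_\bE F^\top PF\,\pi(de)+Q-\cL^\top\cR^\dagger\cL=0,\qquad P(T)=H,
\end{equation}
has a solution such that $\bT:=-\cR^\dagger\cL$ belongs to $L^2(0,T;\RR^{m\times n})$, and $\cR\ge0$ and $\cL+\cR\bT=0$ a.e. In that case the feedback $\bar u=\bT\bar X_-$ is optimal and $V(x)=\ip{P(0)x}{x}$.
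\end{mythm}

\begin{mydef}
Let Problem (SLQP)$_2$ be closed-loop solvable. Its critical exponent is
\[
p^*=\inf\{p\in(0,2]:V_p(x)=V(x)\text{ for all }x\in\RR^n\}.
\]
For $x\in\RR^n$, $c\in\RR$ and $0<\varepsilon<1$, the price of the chance constraint is
\[
\Delta_{x,c}(\varepsilon)=\inf\big\{J(x;u)-V(x):u\in\cU^2,\ \PP(\cC(x;u)>c)\le\varepsilon\big\}.
\]
\end{mydef}

Since $V_p$ is nondecreasing in $p$, the feedback $\bT$ is optimal in $\cU^p$ for $p>p^*$, and it fails to be optimal for some $x$ when $p<p^*$.

For an absolutely continuous $M:[0,T]\to\mathbb{S}^n$, It\^o's formula gives
\[
d\ip{MX}{X}=\cA_Mds+\sigma_MdW+\int_\bE j_M\tilde N(deds).
\]
The coefficients are evaluated at $(X_-,u)$. With $\sigma=Cx+Du$ and $j=F(e)x+G(e)u$, they are
\begin{equation*}
\begin{aligned}
\cA_M&=\ip{\dot Mx}{x}+2\ip{Mx}{Ax+Bu}+\ip{M\sigma}{\sigma}+\int_\bE\ip{Mj}{j}\pi(de),\\
\sigma_M&=2\ip{Mx}{\sigma},\qquad j_M=2\ip{Mx}{j}+\ip{Mj}{j}.
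\end{aligned}
\end{equation*}
In the situation of Theorem \ref{LS},
\begin{equation}\label{square}
\cA_P+\ell=\ip{\cR(u-\bT x)}{u-\bT x}\ge0 .
\end{equation}

\begin{mypro}\label{basic}
(i) If $0<p\le2$ and $u\in\cU^p$, then $\E\sup_s|X(s)|^p\le K(|x|^p+\E\|u\|^p)$.\\
(ii) In the situation of Theorem \ref{LS}, the process
\[
\ip{P(s)X(s)}{X(s)}+\int_0^s\big[\ell(X,u)-\ip{\cR(u-\bT X)}{u-\bT X}\big]dr
\]
is a local martingale for $u\in\cU^0$ and a martingale for $u\in\cU^2$.
\end{mypro}

\textit{Proof.} For $p=2$, (i) is the standard estimate. Applied to stopped controls, it shows that $|X|^2$ is dominated in Lenglart's sense by the continuous increasing process $K(|x|^2+\int_0^\cdot|u|^2dr)$. Lenglart's inequality \cite[Proposition IV.4.7]{RY1999} gives the case $p<2$. The process in (ii) is a local martingale by (\ref{square}). It is bounded by $K(\sup|X|^2+\|u\|^2)$, which is integrable if $u\in\cU^2$. $\qquad\Box$

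\vspace{2mm}

We also need classical facts on the parabolic cylinder function $\mathsf D_p$; see \cite[Chapter 12]{NIST} and \cite{EM1999}. Up to a constant factor, $e^{\xi^2/4}\mathsf D_p(\xi)$ is the only solution of
\begin{equation}\label{hermite}
f''-\xi f'+pf=0,\qquad \xi>0,
\end{equation}
with polynomial growth. For $1<p<2$ it has exactly one positive zero $\nu_p$, and $p\mapsto\nu_p$ is an increasing bijection from $(1,2)$ onto $(0,1)$. Define
\[
\mathfrak p(\kappa)=\begin{cases}
\text{the }p\in(1,2)\text{ with }\mathsf D_p(\sqrt\kappa)=0,&0<\kappa<1,\\
2,&1\le\kappa\le\infty .
\end{cases}
\]
For a Brownian motion $\beta$ and $\alpha,b\in\RR$, let
\[
\tau_{\alpha,b}=\inf\{t\ge0:b\beta(t)^2+\alpha t\le-1\}.
\]
The next proposition is in substance classical \cite{Novikov1971,Davis1976}. We prove it in the form that we use.

\begin{mypro}\label{caloric}
Let $1/2<q<1$ and $\zeta=\nu_{2q}^2$.\\
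(i) On the open set $\{(r,t):r>0\text{ or }t>0\}$ there is a smooth function $g$, positively homogeneous of degree $q$, such that
\begin{equation}\label{heat}
g_t=g_r+2rg_{rr},\qquad g_t>0,\qquad g_{rr}<0 .
\end{equation}
For $r\ge0$, $g(r,t)$ has the sign of $r+\zeta t$.\\
(ii) If $b>0$ and $\alpha+\zeta b<0$, then $\E\tau_{\alpha,b}^q<\infty$.\\
(iii) If $\alpha+b<0$, then $\E\tau_{\alpha,b}<\infty$.
\end{mypro}

\textit{Proof.} (i) Let $k(r,t)=t^{-1/2}e^{-r/(2t)}$ for $t>0$, and $k(r,t)=0$ for $t\le0$. On the stated set, $k$ is smooth and $k_t=k_r+2rk_{rr}$. Put
\[
g(r,t)=\int_0^\infty\big[y^{-1/2}-k(r,t+y)\big]y^{q-1/2}dy .
\]
The integrand and its derivatives in $(r,t)$ are locally uniformly $O(y^{q-1})$ at zero and $O(y^{q-2})$ at infinity. Hence $g$ is smooth, is homogeneous of degree $q$ and solves the equation in (\ref{heat}). Differentiation under the integral gives $g_r>0$ and $g_{rr}<0$. Integration by parts gives
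\[
g_t=\big(q-\tfrac12\big)\int_0^\infty k(r,t+y)y^{q-3/2}dy>0 .
\]
For $r,t\ge0$ the integrand defining $g$ is positive. For $t<0$ it suffices to consider the strictly increasing function $f(\xi)=g(\xi^2,-1)$. Euler's identity $rg_r+tg_t=qg$ and (\ref{heat}) give $f''=2g_t=\xi f'-2qf$. Also $f(\xi)\sim g(1,0)\xi^{2q}$ at infinity. So $f$ is the solution of (\ref{hermite}) with polynomial growth, for $p=2q$, and it changes sign at $\nu_{2q}$.

(ii) Let $t_1=-1/\alpha$. Up to time $\tau=\tau_{\alpha,b}$, the point $(\beta(t)^2,t_1-t)$ lies in the cone $\{(r,t'):r\ge0,\ br-\alpha t'\ge0\}$. It a.s.\ avoids the vertex, because $\beta(t_1)\ne0$. Since $-\alpha/b>\zeta$, part (i) and homogeneity give $g(r,t')\ge\delta|t'|^q$ on this cone. By (\ref{heat}), the process $g(\beta(t)^2,t_1-t)$ stopped at $\tau$ is a nonnegative local martingale. Hence $\delta\,\E|t_1-\tau\wedge t|^q\le g(0,t_1)$, and Fatou's lemma applies.

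(iii) Optional stopping gives $(\alpha+b)\E(\tau\wedge t)\ge-1$ for all $t$. $\qquad\Box$

\section{Main results}

We begin with {\it nonnegative costs}, meaning that $\ell\ge0$ and $H\ge0$. The matrix $\cR$ may be singular, and $\bT$ may be unbounded.

\begin{mythm}\label{upper}
Let (H1) hold, let the cost be nonnegative, and let Problem (SLQP)$_2$ be closed-loop solvable.\\
(i) If $G\bT$ is bounded, in particular if $G=0$, then $V_p=V$ for $1<p\le2$.\\
(ii) If $H>0$, then $V_{3/2}=V$.\\
(iii) If $H>0$ and $\pi$ is carried by finitely many marks, then $V_{4/3}=V$.
\end{mythm}

\textit{Proof.} Let $1<p\le2$ and $k=p/(p-1)$. We first show by duality that $V_p=V$ whenever
\begin{equation}\label{moment}
\int_0^T\!\!\int_\bE|G\bT|^k\pi(de)ds<\infty .
\end{equation}
Under (\ref{moment}), the deterministic function
\[
\phi=|A+B\bT|+|C+D\bT|^2+\int_\bE\big(|F+G\bT|^2+|F+G\bT|^k\big)\pi(de)
\]
is integrable. Kunita's inequality \cite[Theorem 4.4.23]{Applebaum2009} states that, for $k\ge2$,
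\[
\E\sup_s\Big|\int_0^s\!\!\int_\bE f\,d\tilde N\Big|^k\le K\E\Big[\Big(\int_0^T\!\!\int_\bE|f|^2d\pi ds\Big)^{k/2}+\int_0^T\!\!\int_\bE|f|^kd\pi ds\Big].
\]
We combine it with the Burkholder--Davis--Gundy inequality and with H\"older's inequality for the measure $\phi\,ds$. After localization this gives
\[
\E\sup_{r\le s}|\bar X(r)|^k\le K|x|^k+K\int_0^s\phi(r)\,\E|\bar X(r)|^kdr .
\]
By Gronwall's inequality, $\sup|\bar X|\in L^k$.

Take $u\in\cU^p$ with $J(x;u)<\infty$, and let $\ell(\cdot\,;\cdot)$ be the symmetric bilinear form of $\ell$. Apply Proposition \ref{basic}(ii) to the two pairs $(X\pm\bar X,u\pm\bar u)$ and subtract. The terms containing $\cR$ cancel, so
\[
\ip{PX}{\bar X}+\int_0^\cdot\ell(X,u;\bar X,\bar u)dr
\]
is a local martingale. It is dominated by $K\sup|X|\sup|\bar X|+\cC(x;u)^{1/2}\cC(x;\bar u)^{1/2}$, which is integrable. It is therefore a martingale. The Cauchy--Schwarz inequality now gives $V(x)\le J(x;u)^{1/2}V(x)^{1/2}$, and hence $J(x;u)\ge V(x)$.

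This proves (i). Suppose that $H>0$. For the closed-loop state started from $x\ne0$ at time $t$, the mean solves a homogeneous linear differential equation, so $\E\bar X(T)\ne0$. Thus
\[
\ip{P(t)x}{x}\ge\E\ip{H\bar X(T)}{\bar X(T)}>0,
\]
and $P\ge\delta I$ by continuity. Since $R\ge0$ and $\cL$ is bounded,
\begin{equation}\label{half}
\delta\int_\bE|G\bT|^2\pi(de)\le\operatorname{tr}(\bT^\top\cR\bT)=-\operatorname{tr}(\bT^\top\cL)\le K|\bT| .
\end{equation}
As $G$ is bounded, it follows that $\int_\bE|G\bT|^3\pi(de)\le K|\bT|^2$. So (\ref{moment}) holds with $k=3$, which proves (ii). For finitely many marks, (\ref{half}) gives
\[
\int_\bE|G\bT|^4\pi(de)\le K\Big(\int_\bE|G\bT|^2\pi(de)\Big)^2\le K|\bT|^2 .
\]
So (\ref{moment}) holds with $k=4$, which proves (iii). $\qquad\Box$

\vspace{2mm}

None of these exponents can be lowered, and $H>0$ cannot be dropped. Part (i) of the next theorem is the usual doubling strategy and is included for comparison.

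\begin{mythm}\label{examples}
In each of the following cases there is a closed-loop solvable problem satisfying (H1), with $n=m=T=1$ and nonnegative cost, such that $V(x)>0$ for $x\ne0$, $V_p\equiv0$ for all $p<p_0$, and $p^*=p_0$:\\
(i) $p_0=1$, with $H=1$ and no jumps;\\
(ii) $p_0=3/2$, with $H=1$;\\
(iii) $p_0=4/3$, with $H=1$ and a single mark;\\
(iv) $p_0=2$, with $H=0$ and a single mark.
\end{mythm}

\textit{Proof.} The inequality $p^*\le p_0$ follows from Theorem \ref{upper}, or is trivial. Coefficients that are not mentioned are zero.

(i) Take $D=H=1$, so that $P=1$ and $\bT=0$. Use $u(s)=(1-s)^{-1/2}$ until $X$ reaches zero, and $u=0$ afterwards. By time change, $X(1)=0$ and $\|u\|^2$ has the law of a Brownian passage time to $-x$. This law has moments of all orders below $1/2$.

For the other cases, write $t=1-s$ and put
\[
\mu(s)=\sqrt t\,\big(1-\tfrac12\log t\big).
\]
Then $0<\mu\le1$ on $[0,1)$ and $\int_0^1\mu^{-2}ds=2$. If $s_1,s_2,\ldots$ are the points in $[0,1]$ of a Poisson process with intensity $\lambda(\cdot)\le1$, and $f\ge0$, the exponential formula gives
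\begin{equation}\label{expo}
\E\prod_i\big(1+f(s_i)\big)^p=\exp\int_0^1\big[(1+f)^p-1\big]\lambda\,ds .
\end{equation}

(ii) and (iii). For (ii), let $\pi$ be Lebesgue measure on $(0,1)$, let $G(s,e)=\mathbf 1_{\{e<\mu(s)\}}$, and put $(a,\lambda)=(1,\mu)$. For (iii), take one mark of mass one, let $G=\sqrt\mu$, and put $(a,\lambda)=(\sqrt\mu,1)$. In both cases let $B=1+a\lambda$ and $H=1$. Since $\int_\bE G^2d\pi=\mu$, Theorem \ref{LS} applies with
\[
P(s)=\exp\Big(-\int_s^1\frac{B^2}{\mu}dr\Big)>0,\qquad \bT=-\frac B\mu\in L^2(0,1).
\]
The state equation is $dX=u\,ds+au\,dN^\lambda$, where $N^\lambda$ is a Poisson process with intensity $\lambda$. Define
\[
Y(s)=x\prod_{s_i\le s}\Big(1-\frac{a(s_i)}{1-s_i}\Big),\qquad u(s)=-Y(s-).
\]
Then $X(s)=(1-s)Y(s)$, so $\cC(x;u)=0$. By (\ref{expo}), $\E\sup|u|^p<\infty$ whenever $\int_0^1(a/t)^p\lambda\,ds<\infty$. Up to logarithmic factors, this integrand is $t^{1/2-p}$ in case (ii) and $t^{-3p/4}$ in case (iii). It is integrable for $p<3/2$ and for $p<4/3$, respectively.

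(iv) Take one mark of mass one, $G=1$ and $H=0$. Let
\[
\ell(x,u)=w\,(x-au)^2,\qquad a=\frac{t}{2\mu}=\frac{\sqrt t}{2-\log t},\qquad w=\Big(1-\frac{a^2}t\Big)^{-1}\in\big[1,\tfrac43\big].
\]
For $P(s)=t$ we have $\cR=wa^2+t=wt$ and $\cL=-wa$. Hence $\dot P+Q-\cL^2/\cR=-1+w-wa^2/t=0$, and $\bT=1/(2\mu)\in L^2(0,1)$. The problem is closed-loop solvable, with $V(x)=x^2$.

Let $0<\eta<x^2$. The feedback $u=X_-/a$ has zero running cost, and on $[0,1)$ it produces the state
\[
Y(s)=x\,e^{-\int_0^sdr/a}\prod_{s_i\le s}\big(1+1/a(s_i)\big),\qquad |Y|\le\Xi:=|x|\prod_i\big(1+1/a(s_i)\big).
\]
By (\ref{expo}), $\Xi\in L^p$ for all $p<2$. Use this feedback up to $\tau=\inf\{s:(1-s)Y(s)^2\le\eta\}$, and use $u=0$ afterwards. Then $\tau\le1-\eta/\Xi^2$, and almost surely
\[
\cC(x;u)\le\tfrac43(1-\tau)Y(\tau)^2\le\tfrac43\eta,\qquad
\|u\|^2\le\Xi^2\int_{\eta/\Xi^2}^1\frac{(2-\log t)^2}{t}dt\le\Xi^2\Big(2+\log\frac{\Xi^2}\eta\Big)^3 .
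\]
So $u\in\cU^p$ for all $p<2$. Letting $\eta\to0$ gives $V_p(x)=0$. $\qquad\Box$

\vspace{2mm}

The jump examples above rely on unbounded gains. For indefinite costs a gap appears even with constant coefficients and bounded gains. We use two further assumptions.

\textbf{(H2)} The coefficients do not depend on time, and (\ref{RIDE}) has a {\it strongly regular} solution, that is, one with $\cR(s)>0$ for all $s\in[0,T]$.

\textbf{(H3)} $H>0$, and at least one of the following holds:

(a) $P(s)\ge H$ for all $s\in[0,T]$;

(b) for all $x\ne0$ and $u\in\RR^m$, either $\sigma_H(x,u)\ne0$ or $\pi\{e:j_H(x,u,e)>0\}>0$.

Condition (b) says that no control removes all upward fluctuations of $\ip{HX}{X}$. It holds for every $H>0$ if, on a set of marks of positive measure, $G=0$ and $F$ is a positive multiple of $I$. It also holds if $\int_\bE Fd\pi=0$, $\int_\bE Gd\pi=0$ and $\int_\bE|Fx+Gu|^2d\pi>0$ whenever $x\ne0$, because then $\int_\bE j_Hd\pi>0$.

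Under (H2), $P$ is $C^1$ and $\bT$ is bounded. Regard $u-\bT X_-$ as the input of the closed-loop system. Proposition \ref{basic} then gives, for $u\in\cU^2$,
\begin{equation}\label{coercive}
\E|\cC(x;u)|\le K(|x|^2+\E\|u\|^2),\qquad \E\|u\|^2\le K\big(|x|^2+J(x;u)-V(x)\big).
\end{equation}
The following proposition constructs the competing controls.

\begin{mypro}\label{attack}
Let (H1)--(H2) hold. Let $v\in\RR^m$ be a unit vector, $\alpha=\ip{Rv}{v}$ and $b>\ip{HDv}{Dv}$. Suppose that $\E\tau_{\alpha,b}^q<\infty$ for some $q\in(0,1]$. Fix $x\in\RR^n$ and $c\in\RR$.\\
(i) $\Delta_{x,c}(\varepsilon)\le K\varepsilon^{1-1/q}$ for $0<\varepsilon<1$.\\
(ii) Let $\Phi$ be increasing and concave on $[0,\infty)$, with $\Phi(0)=0$, $\Phi(r)=o(r)$ at infinity, and $\Phi(\lambda r)\le\lambda^q\Phi(r)$ for $\lambda\ge1$. Then some $u\in\cU^0$ satisfies $\E\Phi(\|u\|^2)<\infty$ and $\cC(x;u)\le c$ a.s.
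\end{mypro}

\textit{Proof.} Since $b>\ip{HDv}{Dv}$, there is $K_0\ge1$ such that
\begin{equation}\label{K0}
\ip{H(x'+aDv)}{x'+aDv}+y\le ba^2+K_0(1+|x'|^2+|y|)+c-1
\end{equation}
for all $x'\in\RR^n$ and $a,y\in\RR$.

{\it Step 1. One correction.} Let $u\in\cU^2$ vanish on a deterministic neighborhood of $T$, and write
\[
y(s)=\int_0^s\ell(X,u)dr,\qquad \cC_s=\ip{HX(s)}{X(s)}+y(s),\qquad \rho(s)=1+|X(s)|^2+|y(s)| .
\]
Note that $\sup\rho$ is integrable. Fix $c-1\le c_0<c'<c_1\le c$ and $L\ge1$. For small $h>0$, put $t_h=T-2Lh$ and $\beta(t)=h^{-1/2}[W(t_h+ht)-W(t_h)]$. This Brownian motion is independent of $\mathcal F_{t_h}$. Let $\tau=\tau_{\alpha,b}$ be its stopping time, let $\theta=\tau\wedge L$, and define
\[
\xi=\sqrt{K_0\rho(t_h)}\,\mathbf 1_{\{\cC_{t_h}>c'\}},\qquad
w=h^{-1/2}\xi v\,\mathbf 1_{(t_h,\,t_h+h\theta]},\qquad \hat u=u+w .
\]
Then $\|w\|^2=\xi^2\theta$, and $\hat u$ again vanishes near $T$. Quantities belonging to $\hat u$ carry a hat. For fixed $L$, both $\E\sup|\hat X|^2$ and $\E\hat\rho(T)$ stay bounded as $h\to0$. Moreover,
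\begin{equation}\label{frozen}
\hat X(T)-X(t_h)-\xi\beta(\theta)Dv\to0,\qquad \hat y(T)-y(t_h)-\alpha\xi^2\theta\to0\qquad\text{in }L^1 .
\end{equation}
Indeed, the integrals over $[t_h,T]$ that involve only $\hat X$ are $O(\sqrt h)$ in $L^1$. We also have $\int|w|ds\le L\sqrt h\,\xi$. This bounds the terms $\int Bw\,ds$ and $\int\ip{S\hat X}{w}ds$, and it bounds the controlled jump term as well:
\[
\E\Big|\int_{t_h}^T\!\int_\bE Gw\,\tilde N(deds)\Big|\le2\,\E\int_{t_h}^T\!\int_\bE|Gw|\,\pi(de)ds=O(\sqrt h).
\]

By (\ref{frozen}), $\cC(x;\hat u)$ differs from
\[
\ip{H[X(t_h)+\xi\beta(\theta)Dv]}{X(t_h)+\xi\beta(\theta)Dv}+y(t_h)+\alpha\xi^2\theta
\]
by a term tending to zero in probability. If $\xi=0$, this expression is at most $c'$. If $\xi>0$ and $\tau\le L$, then (\ref{K0}) bounds it by $\xi^2[b\beta(\tau)^2+\alpha\tau+1]+c-1=c-1$. Therefore
\begin{equation}\label{fail}
\PP\big(\cC(x;\hat u)>c_1,\ \tau\le L\big)\to0\qquad\text{as }h\to0 .
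\end{equation}

{\it Step 2. Proof of (i).} Take $u=0$, $c_1=c$ and $L=1\vee(2\E\tau^q/\varepsilon)^{1/q}$. Then $\PP(\tau>L)\le\varepsilon/2$, so for small $h$ the control $\hat u$ meets the chance constraint. By independence,
\[
\E\|\hat u\|^2\le K\,\E(\tau\wedge L)\le KL^{1-q}\,\E\tau^q .
\]
Now (i) follows from (\ref{coercive}).

{\it Step 3. Proof of (ii).} Normalize $\Phi(1)=1$, and put $\mathcal E(u,c_0)=\E[\Phi(\rho(T));\,\cC(x;u)>c_0]$. By independence,
\[
\E\Phi(\|w\|^2)+\PP(\xi>0)\le K_1\E\big[\Phi(\rho(t_h));\,\cC_{t_h}>c'\big],\qquad K_1=1+K_0^q\,\E(1+\tau)^q .
\]
Since $X(T-)=X(T)$ a.s., the upper limit of the right side as $h\to0$ is at most $K_1\mathcal E(u,c_0)$.

Next let $\Lambda=1+\tau+\sup_{t\le\tau}\beta(t)^2$. Its joint law with $\tau$ does not depend on $h$ or $L$, and $\E\Lambda^q<\infty$ by the Burkholder--Davis--Gundy inequality. By (\ref{frozen}), outside an event of vanishing probability we have $\hat\rho(T)\le K\rho(t_h)\Lambda$, with $K$ independent of $h$ and $L$. For fixed $L$, the variables $\Phi(\hat\rho(T))$ are uniformly integrable, because $\hat\rho(T)$ is bounded in $L^1$ and $\Phi(r)=o(r)$. Together with (\ref{fail}), this gives
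\[
\limsup_{h\to0}\mathcal E(\hat u,c_1)\le K\,\E\Phi(\sup\rho)\;\E[\Lambda^q;\,\tau>L].
\]
So $\mathcal E(\hat u,c_1)$ is as small as we wish if we choose first $L$ large and then $h$ small.

Start from $u_0=0$ and repeat the correction with the levels $c_k=c-2^{-k}$. We obtain controls $u_{k+1}=u_k+w_k$, with the $w_k$ supported on successive disjoint intervals, such that
\[
\mathcal E(u_{k+1},c_{k+1})\le2^{-k},\qquad
\E\Phi(\|w_k\|^2)+\PP(\|w_k\|>0)\le K_1\mathcal E(u_k,c_k)+2^{-k}.
\]
Let $u=\sum_kw_k$. By the Borel--Cantelli lemma, a.s.\ only finitely many $w_k$ are nonzero, so $u\in\cU^0$. Subadditivity of $\Phi$ gives $\E\Phi(\|u\|^2)<\infty$. The states of $u$ and $u_k$ agree up to the stopping time $\inf\{s:\int_0^s|u-u_k|^2dr>0\}\wedge T$. Hence, a.s., $\cC(x;u)=\cC(x;u_k)$ for all large $k$. Finally, $\PP(\cC(x;u_k)>c)\le\mathcal E(u_k,c_k)\to0$, and so $\cC(x;u)\le c$ a.s. $\qquad\Box$

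\vspace{2mm}

We turn to the opposite bound. A {\it test function of degree} $q\in(1/2,1)$ is a function $\psi(r,z)$ that is smooth near $[0,\infty)^2\setminus\{0\}$, is positively homogeneous of degree $q$, and satisfies $\psi(r,0)=0$ and $\psi_z>0$ on this set. We write $\nabla^2\psi[a,b]=\psi_{rr}a^2+2\psi_{rz}ab+\psi_{zz}b^2$. The next proposition reduces the problem to an inequality in which the jump coefficients do not appear.

\begin{mypro}\label{defence}
Let (H1)--(H2) hold. Let $\Pi=P$. Alternatively, if $H>0$ and (H3)(b) holds, let $\Pi(s)=[1+k_0(T-s)]H$, with $k_0\ge0$ so large that $\Pi\ge P$. Put $R_\Pi=R+D^\top\Pi D$. Let $M\in C^1([0,T];\mathbb S^n)$ be positive definite, and let $\psi$ be a test function of degree $q$. Suppose that, for some $\delta_0>0$,
\begin{equation}\label{principal}
\psi_z\ip{R_\Pi u}{u}+\psi_r\ip{MDu}{Du}+2\nabla^2\psi\big[\ip{Mx}{Du},\ip{\Pi x}{Du}\big]\ge\delta_0\ip{R_\Pi u}{u}\ge0
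\end{equation}
for all $s,x,u$ and $z\ge0$ with $r=\ip{Mx}{x}$ and $r+z=1$. Then the following hold for $2q<p<2$.\\
(i) Every $u\in\cU^p$ with $J(x;u)<+\infty$ belongs to $\cU^2$. In particular, $V_p=V$.\\
(ii) For each $x$ and each $c<V(x)$, there is $\delta>0$ with $1+\Delta_{x,c}(\varepsilon)\ge\delta\varepsilon^{1-2/p}$ for $0<\varepsilon<1$.
\end{mypro}

\textit{Proof.} Let $\gamma=p/(2q)\in(1,2)$. Put $\Psi=\psi^\gamma$ for $z>0$ and $\Psi=0$ for $z\le0$. On the segment $r+z=1$, $r,z\ge0$, we have $\psi\asymp z$ and $\psi_z\asymp1$. Also $|\psi_r|+|\psi_{rr}|\le Kz$ there, because $\psi(r,0)=0$. By homogeneity, for $r\ge0$ and $z>0$,
\begin{equation}\label{size}
\Psi(r,z)\asymp z^\gamma(r+z)^{p/2-\gamma}\le z^{p/2}.
\end{equation}
Consider the processes
\[
r(s)=\ip{MX}{X}(s),\qquad Z(s)=\ip{\Pi X}{X}(s)+\int_0^s\ell(X,u)ds'-c .
\]
Note that $Z(T)=\cC(x;u)-c$. Where $Z=z>0$, the drift of $\Psi(r,Z)$ is
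\begin{equation*}
\begin{aligned}
\cG={}&\Psi_r\cA_M+\Psi_z(\cA_\Pi+\ell)+\tfrac12\nabla^2\Psi[\sigma_M,\sigma_\Pi]\\
&+\int_\bE\big[\Psi(r+j_M,z+j_\Pi)-\Psi-\Psi_rj_M-\Psi_zj_\Pi\big]\pi(de).
\end{aligned}
\end{equation*}
We claim that
\begin{equation}\label{drift}
\cG\ge-K\Psi\qquad\text{for all }s,x,u\text{ and }z>0 .
\end{equation}
Replacing $(x,u,z)$ by $(\lambda x,\lambda u,\lambda^2z)$ multiplies both sides by $\lambda^p$. We may therefore assume that $r+z=1$, so that $|x|\le K$. Then (\ref{size}) gives
\begin{equation}\label{afterjump}
\Psi(r+j_M,z+j_\Pi)\ge\delta\,(j_\Pi^+)^\gamma(1+|u|)^{p-2\gamma}.
\end{equation}

{\it Step 1. Large controls.} The terms quadratic in $Gu$ cancel in the following differences:
\[
\cA_M-\int_\bE j_Md\pi=\ip{MDu}{Du}+O(1+|u|),\qquad
\cA_\Pi+\ell-\int_\bE j_\Pi d\pi=\ip{R_\Pi u}{u}+O(1+|u|).
\]
Also $\nabla^2\Psi\ge\gamma\psi^{\gamma-1}\nabla^2\psi$. Hence (\ref{principal}) and (\ref{afterjump}) give
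\begin{equation}\label{large}
\cG+\pi(\bE)\Psi\ge\gamma\psi^{\gamma-1}\big[\delta_0\ip{R_\Pi u}{u}-K(1+|u|)\big]+\delta(1+|u|)^{p-2\gamma}\int_\bE(j_\Pi^+)^\gamma d\pi .
\end{equation}
Choose $\delta_1>0$ with $\cR\ge2\delta_1I$. Since $\Pi\ge P$, at least one of the inequalities
\[
\ip{R_\Pi u}{u}\ge\delta_1|u|^2,\qquad \int_\bE\ip{\Pi Gu}{Gu}d\pi\ge\delta_1|u|^2
\]
holds. In the first case, the bracket in (\ref{large}) is nonnegative for large $|u|$. In the second case, $\int_\bE j_\Pi d\pi\ge\delta_1|u|^2/2$ for large $|u|$. By Jensen's inequality the last term of (\ref{large}) is then at least $\delta|u|^p$, which exceeds $K(1+|u|)$ for large $|u|$ because $p>1$. So (\ref{drift}) holds for $|u|\ge K_2$, with $K_2$ independent of $s,x,z$.

{\it Step 2. Bounded controls.} Let $|u|\le K_2$. For $z$ bounded away from zero, $\cG$ is bounded and $\Psi\ge\delta$. It therefore suffices to consider small $z$. There
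\[
\Psi+|\Psi_r|+|\Psi_{rr}|\le Kz^\gamma,\qquad 0\le\Psi_z\le Kz^{\gamma-1},\qquad |\Psi_{rz}|\le Kz^{\gamma-1},\qquad \Psi_{zz}\ge\delta z^{\gamma-2}.
\]
For every $\eta>0$, Young's inequality gives
\[
z^{\gamma-1}|\sigma_\Pi|\le\eta z^{\gamma-2}\sigma_\Pi^2+K_\eta z^\gamma,\qquad
z^{\gamma-1}j_\Pi^+\le\eta(j_\Pi^+)^\gamma+K_\eta z^\gamma .
\]
Taking $\eta$ small and using (\ref{afterjump}), we obtain
\[
\cG\ge\Psi_z(\cA_\Pi+\ell)+\delta\Big[z^{\gamma-2}\sigma_\Pi^2+\int_\bE(j_\Pi^+)^\gamma d\pi\Big]-Kz^\gamma .
\]
If $\Pi=P$, the first term is nonnegative by (\ref{square}). For the other choice of $\Pi$, the bracket is at least $\sigma_H^2+\int_\bE(j_H^+)^\gamma d\pi$. This is a continuous function of $(x,u)$, positive for $x\ne0$ by (H3)(b). For $z\le1/2$, the pair $(x,u)$ lies in a compact set on which $x\ne0$. So the bracket is bounded below by a positive constant, and for small $z$ it absorbs the first term, which is $O(z^{\gamma-1})$. In both cases (\ref{drift}) follows.

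{\it Step 3. A conditional estimate.} Let $u\in\cU^p$, let $\tau\le T$ be a stopping time, and put $\tau_\eta=\inf\{s\ge\tau:Z(s)\le\eta\}\wedge T$ for $\eta>0$. The function $\Psi$ is smooth for $z>0$, and there are finitely many jumps, so It\^o's formula applies on $[\tau,\tau_\eta]$. By (\ref{drift}), $e^{Ks}\Psi(r,Z)$ is a local submartingale there. By (\ref{size}) it is dominated by $K(1+\sup|X|+\|u\|)^p$, which is integrable by Proposition \ref{basic}. At time $\tau_\eta$, either $Z\le\eta$ or $\tau_\eta=T$. Using (\ref{size}) again and letting $\eta\to0$, we get
\begin{equation}\label{key}
\Psi(r(\tau),Z(\tau))\le K\,\E\Big[\big((\cC(x;u)-c)^+\big)^{p/2}\,\Big|\,\mathcal F_\tau\Big].
\end{equation}

{\it Step 4. Proof of (i).} Take $c=0$. With $T_k$ as in (\ref{tauk}), put $I_k=\E\int_0^{T_k}|u-\bT X|^2ds<\infty$. The standard estimate for the closed-loop system gives $\E r(T_k)\le K(|x|^2+I_k)$. By (\ref{size}), for every $\eta>0$ we have $z\le\eta r+K_\eta\Psi(r,z)^{2/p}$. By (\ref{key}) and Jensen's inequality, $\E\Psi(r(T_k),Z(T_k))^{2/p}\le K\E\,\cC(x;u)^+$. Proposition \ref{basic}(ii) for the stopped control, together with $\Pi\ge P$, now gives
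\[
V(x)+2\delta_1I_k\le\E Z(T_k)\le\eta K(|x|^2+I_k)+K_\eta\,\E\,\cC(x;u)^+ .
\]
For small $\eta$ this bounds $I_k$ uniformly in $k$. Hence $u-\bT X_-\in\cU^2$, and then $u\in\cU^2$ because $\bT$ is bounded.

{\it Step 5. Proof of (ii).} We have $Z(0)\ge V(x)-c>0$. Let $u\in\cU^2$ meet the chance constraint. Then (\ref{key}) with $\tau=0$, H\"older's inequality and (\ref{coercive}) give
\[
0<\Psi(r(0),Z(0))\le K\varepsilon^{1-p/2}\big(\E(\cC(x;u)-c)^+\big)^{p/2}\le K\varepsilon^{1-p/2}\big(1+J(x;u)-V(x)\big)^{p/2}.
\]
Taking the infimum over such $u$ proves (ii). $\qquad\Box$

\vspace{2mm}

The two propositions separate the Brownian term in (\ref{intro}) from the jump term. No sign condition on $H$ is needed for this.

\begin{mythm}\label{dichotomy}
Let (H1)--(H2) hold.\\
(i) If $R+D^\top P(s)D>0$ for all $s\in[0,T]$, in particular if $G=0$, then $p^*<2$.\\
(ii) Suppose that $R+D^\top HD$ has a negative eigenvalue. Then $p^*=2$. More precisely, let $x\in\RR^n$, $c\in\RR$, and let $\Phi$ be increasing and concave with $\Phi(0)=0$ and $\Phi(r)=o(r)$ at infinity. Then there is $u\in\cU^0$ such that
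\[
\E\Phi(\|u\|^2)<\infty\qquad\text{and}\qquad \cC(x;u)\le c\quad\text{a.s.}
\]
Moreover, $\sup_{0<\varepsilon<1}\Delta_{x,c}(\varepsilon)<\infty$.
\end{mythm}

\textit{Proof.} (i) Take $\Pi=P$, $M=I$ and $\psi=z(r+z)^{q-1}$. On $r+z=1$ we have $\psi_z\ge q$, while $\psi_r$ and all second derivatives are $O(1-q)$. The left side of (\ref{principal}) is thus at least $q\ip{R_Pu}{u}-K(1-q)|u|^2$. So Proposition \ref{defence} applies when $q$ is close to $1$.

(ii) Choose a unit vector $v$ and a number $b$ with $\ip{HDv}{Dv}<b<-\ip{Rv}{v}$. By Proposition \ref{caloric}(iii), Proposition \ref{attack} applies with $q=1$. The condition $\Phi(\lambda r)\le\lambda\Phi(r)$ follows from concavity. The choice $\Phi(r)=r^{p/2}$ gives $V_p\equiv-\infty$ for all $p<2$. $\qquad\Box$

\vspace{2mm}

We can now determine the critical exponent of an individual problem.

\begin{mythm}\label{main}
Let (H1)--(H2) hold, let $H>0$, and let $R$ have a negative eigenvalue. Put
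\[
\kappa=\inf\{k\ge0:R+kD^\top HD\ge0\}\in(0,\infty].
\]
If $\kappa<1$, assume also (H3). Then
\[
p^*=\mathfrak p(\kappa).
\]
More precisely, the following hold for every $x\in\RR^n$.\\
(i) If $p<\mathfrak p(\kappa)$, then for every $c\in\RR$ some $u\in\cU^p$ satisfies $\cC(x;u)\le c$ a.s. Hence $V_p(x)=-\infty$.\\
(ii) If $\mathfrak p(\kappa)<p\le2$, then every $u\in\cU^p$ with $J(x;u)<+\infty$ lies in $\cU^2$. Hence $V_p(x)=V(x)$.\\
(iii) For every $c<V(x)$,
\[
\lim_{\varepsilon\to0}\frac{\log\big(1+\Delta_{x,c}(\varepsilon)\big)}{\log(1/\varepsilon)}=\frac{2}{\mathfrak p(\kappa)}-1 .
\]
\end{mythm}

\textit{Proof.} We first prove (i) and the upper bound in (iii). Let $1<2q<\mathfrak p(\kappa)$, so that $\zeta=\nu_{2q}^2<\kappa$. Pick $k\in(\zeta,\kappa)$. By the definition of $\kappa$, there is a unit vector $v$ for which $\alpha=\ip{Rv}{v}$ satisfies $\alpha+k\ip{HDv}{Dv}<0$. For $b=-\alpha/k$ we have $b>\ip{HDv}{Dv}\ge0$ and $\alpha+\zeta b<0$. By Proposition \ref{caloric}(ii), Proposition \ref{attack} applies with this $q$ and $\Phi(r)=r^q$. Letting $2q\uparrow\mathfrak p(\kappa)$ proves both claims. If $\kappa\ge1$, nothing more is needed.

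Now let $\kappa<1$ and $\mathfrak p(\kappa)<2q<2$, so that $\zeta=\nu_{2q}^2\in(\kappa,1)$. Take $\Pi=P$ under (H3)(a), and $\Pi=[1+k_0(T-s)]H\ge P$ under (H3)(b). In both cases $\Pi\ge H>0$, and hence $R+\kappa D^\top\Pi D\ge0$. Let $M=\Pi$ and, with $g$ from Proposition \ref{caloric}, put
\[
\psi(r,z)=g\Big(r,\frac{z-r}{\zeta}\Big).
\]
This is a test function of degree $q$, and
\[
\psi_z=g_t/\zeta,\qquad \psi_r+\psi_z=g_r,\qquad \nabla^2\psi[1,1]=g_{rr}.
\]
Write $a=\ip{\Pi Du}{Du}$. The Cauchy--Schwarz inequality gives $\ip{\Pi x}{Du}^2\le ra$. By (\ref{heat}), the left side of (\ref{principal}) therefore satisfies
\begin{equation*}
\begin{aligned}
\psi_z\ip{Ru}{u}+g_ra+2g_{rr}\ip{\Pi x}{Du}^2
&\ge\psi_z\ip{Ru}{u}+(g_r+2rg_{rr})a\\
&=\psi_z\big(\ip{Ru}{u}+\zeta a\big)\ge\frac{\zeta-\kappa}{1-\kappa}\,\psi_z\ip{R_\Pi u}{u}\ge0 .
\end{aligned}
\end{equation*}
In the last line we wrote $\zeta$ as a convex combination of $\kappa$ and $1$. Thus Proposition \ref{defence} applies to every $p\in(2q,2)$. Letting $2q\downarrow\mathfrak p(\kappa)$ proves (ii) and the lower bound in (iii). $\qquad\Box$

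\vspace{2mm}

\textbf{Example 3.1.} Let $0\le d\le1$, let $N$ have a single mark of intensity $1-d^2$, and consider
\[
dX=d\cdot u\,dW+u\,d\tilde N,\qquad \cC(x;u)=X(T)^2-\tfrac12\|u\|^2 .
\]
For every $d$ the RIDE is the same, with $P=1$, $\cR=1/2$ and $\bT=0$. Condition (H3)(a) holds, and $\kappa=1/(2d^2)$. As the Brownian share $d^2$ of the variance falls from $1$ to $1/2$, the exponent $p^*$ rises strictly from $\mathfrak p(1/2)\approx1.66$ to $2$. For $d^2<1/2$, Theorem \ref{dichotomy}(ii) applies. So $p^*$ cannot be read off from the RIDE.

\vspace{2mm}

\textbf{Example 3.2.} Assumption (H3) cannot be deleted from Theorem \ref{main}. Take $T=2$, $0<\kappa<e^{-2}$ and
\[
dX=-\tfrac12X\,ds+u\,dW,\qquad \cC(x;u)=X(2)^2-\kappa\|u\|^2 .
\]
Then (H2) holds with $P(s)=e^{s-2}$. Let $x=0$ and $Y=\int_0^\cdot\sqrt P\,u\,dW$, so that $X(2)=Y(2)$. With $k=e\kappa$, use $u(s)=(1-s)^{-1/2}$ until $Y^2\le k(\langle Y\rangle-1)$, and $u=0$ afterwards. By time change and Proposition \ref{caloric}(ii), this happens before time $1$, and $u\in\cU^p$ for $p<\mathfrak p(k)$. Since $P\le e^{-1}$ on $[0,1]$,
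\[
\cC(0;u)\le Y(2)^2-k\langle Y\rangle(2)=-k<V(0).
\]
Hence $p^*\ge\mathfrak p(e\kappa)>\mathfrak p(\kappa)$.

\section{Concluding remarks}

The RIDE of Li and Shi depends on the noise only through its second moments, but the class of controls against which its feedback is optimal does not. Without jumps, the exponent $2$ can be lowered in both settings that we have considered. With jumps it cannot be lowered in general in either (Theorems \ref{examples}(iv) and \ref{dichotomy}(ii)). Theorems \ref{upper}, \ref{examples} and \ref{main} give sharp thresholds in the intermediate cases.

We have not decided whether $V_p=V$ at the endpoint $p=\mathfrak p(\kappa)<2$ in Theorem \ref{main}, or at $p=1$ in Theorem \ref{upper}(i). We also have no general formula for $p^*$ when $H$ is not positive definite, or when $\kappa<1$ and (H3) fails. Example 3.2 shows that in the latter case the answer depends on more than $R$, $D$ and $H$. Random coefficients and jumps of infinite intensity are natural next cases.

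\end{document}
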